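\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Policy Improvement from a Product Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust region methods in reinforcement learning are often justified by a bound of Achiam (2016): the gain from changing policies is at least a surrogate objective minus a multiple of the average total variation divergence between the policies. The usual proofs first develop a perturbation estimate for state distributions or for value functions. We derive the bound directly from the Weierstrass product inequality, applied to the importance ratios along a trajectory. The proof consists of two chains of inequalities and uses no transition matrices, value functions, Bellman equations or couplings. It gives the full theorem, with an arbitrary shaping function and the original constant.
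\end{abstract}

\section{Introduction}

A policy improvement bound certifies a new policy using data from an old one. \citet{Kakade2002} gave such a bound for mixture updates. \citet{Pirotta2013} and \citet{Schulman2015} treated arbitrary pairs of policies, with a penalty on the largest divergence over states. The main theorem of \citet{Achiam2016} penalizes the average divergence instead, and allows any function $f$ of the state to stand in for the value function. It later became the basis of constrained policy optimization \citep{Achiam2017}.

Earlier derivations follow three routes. The original one compares the discounted state distributions of the two policies, using an identity between matrix inverses, two norm estimates and H\"older's inequality; \citet{Dai2021} refine this route. A second route bounds the distance between the state distributions one time step at a time, by a recursion through the transition kernels \citep[Lemma B.4]{Doering2026} or through policies that switch from one behavior to the other \citep{Shi2023,Xie2026}. The coupling of \citet{Schulman2015} plays the same role for the maximum divergence. The third route, stated for $f=V^\pi$ by \citet[Lemma 5]{Tomczak2019}, proves an exact formula for the error of the surrogate in terms of $Q^{\pi'}-Q^\pi$, which must then be bounded in turn.

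In this note, we replace these estimates with one inequality between real numbers: a product of nonnegative factors falls short of $1$ by at most the sum of the shortfalls of its factors. The likelihood ratio of a path is such a product, and the expected shortfall of each factor is exactly the total variation divergence at that step. The penalty in the theorem is what results from taking expectations.

The ingredients are classical. Besides the product inequality, they are per-decision importance sampling \citep{Precup2000} and the telescoping sum behind reward shaping \citep{Ng1999}, which Achiam also uses. \citet{Tomczak2019} point out that the surrogate keeps only the last factor of a product of importance ratios, and \citet{Qi2026} expand such products to obtain finite-horizon bounds. Our contribution is only the short derivation of the full theorem, which we have not seen elsewhere.

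\section{Preliminaries}

As in \citet{Achiam2016}, we work in a Markov decision process with finite state and action sets $S$ and $A$, rewards $R(s,a,s')$, transition probabilities $P(s'|s,a)$, initial distribution $\mu$ and discount factor $\gamma\in[0,1)$. Fix two stationary policies $\pi$ and $\pi'$. We write $\E_\pi$ and $\E_{\pi'}$ for expectations over their trajectories $(s_0,a_0,s_1,\dots)$, with $s_0\sim\mu$. The return and the discounted state distribution are
\[
J(\pi)=\E_\pi\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})\Big],
\qquad
d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}_\pi(s_t=s).
\]

Given $f:S\to\mathbb R$, define
\begin{gather*}
\delta(s,a,s')=R(s,a,s')+\gamma f(s')-f(s),\\
b(s)=\sum_{a,s'}\pi'(a|s)P(s'|s,a)\,\delta(s,a,s'),
\qquad
\epsilon=\max_s|b(s)|.
\end{gather*}
Thus $\epsilon$ is Achiam's $\epsilon_f^{\pi'}$. The surrogate objective is
\begin{equation}\label{surrogate}
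L_{\pi,f}(\pi')=\E_{s\sim d^\pi,\,a\sim\pi,\,s'\sim P}\big[b(s)-\delta(s,a,s')\big].
\end{equation}
Achiam writes the integrand as $\big(\pi'(a|s)/\pi(a|s)-1\big)\delta(s,a,s')$. That form presumes that $\pi$ gives positive probability to every action that $\pi'$ uses, and it then has the same expectation. With the form (\ref{surrogate}), no such condition is needed.

Finally, let $x_+=\max(x,0)$, and write
\[
D(s)=\tfrac12\sum_a|\pi'(a|s)-\pi(a|s)|,
\qquad
\rho_k=\frac{\pi'(a_k|s_k)}{\pi(a_k|s_k)}
\]
for the total variation divergence at $s$ and the importance ratio at time $k$. The ratio is defined almost surely under $\pi$. Since both action distributions sum to one,
\begin{equation}\label{shortfall}
\E_\pi\big[(1-\rho_k)_+\,\big|\,s_0,a_0,\dots,s_k\big]
=\sum_a\big(\pi(a|s_k)-\pi'(a|s_k)\big)_+=D(s_k).
\end{equation}

\section{Main Results}

We first record the Weierstrass product inequality in a form that allows factors larger than one.

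\begin{lemma}\label{product}
For any real numbers $x_0,\dots,x_{t-1}\ge0$,
\[
x_0\cdots x_{t-1}\;\ge\;1-\sum_{k<t}(1-x_k)_+ .
\]
\end{lemma}

\begin{proof}
Start from $1$ and multiply by the numbers $\min(1,x_k)$ in turn. The running product stays in $[0,1]$, so step $k$ lowers it by at most $(1-x_k)_+$. Its final value is at most $x_0\cdots x_{t-1}$.
\end{proof}

This is the only lemma we need.

\begin{theorem}[{\citealp[Theorem 1]{Achiam2016}}]\label{main}
For every $f:S\to\mathbb R$ and all policies $\pi,\pi'$,
\begin{equation}\label{bound}
J(\pi')-J(\pi)\;\ge\;\frac1{1-\gamma}\left(L_{\pi,f}(\pi')-\frac{2\gamma\epsilon}{1-\gamma}\,\E_{s\sim d^\pi}[D(s)]\right).
\end{equation}
Both sides vanish when $\pi'=\pi$.
\end{theorem}

\begin{proof}
A path $(s_0,a_0,\dots,s_t)$ that is possible under $\pi$ is $\rho_0\cdots\rho_{t-1}$ times as likely under $\pi'$, because the factors $\mu$ and $P$ are common to both probabilities. The function $g=b+\epsilon$ takes values in $[0,2\epsilon]$. Discarding the paths that are impossible under $\pi$, and then using Lemma~\ref{product} and (\ref{shortfall}), we get
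\begin{equation}\label{step}
\begin{aligned}
\E_{\pi'}[g(s_t)]
&\ge\E_\pi[\rho_0\cdots\rho_{t-1}\,g(s_t)]\\
&\ge\E_\pi[g(s_t)]-2\epsilon\sum_{k<t}\E_\pi[D(s_k)].
\end{aligned}
\end{equation}
Subtracting $\epsilon$ from the two ends replaces $g$ by $b$.

Put $\delta_t=\delta(s_t,a_t,s_{t+1})$, so that $\E_{\pi'}[\delta_t]=\E_{\pi'}[b(s_t)]$. The sum $\sum_t\gamma^t\delta_t$ telescopes to the discounted reward minus $f(s_0)$, and $s_0\sim\mu$ under both policies. Hence, by (\ref{step}) and $\sum_{t>k}\gamma^t=\gamma^{k+1}/(1-\gamma)$,
\begin{equation}\label{sum}
\begin{aligned}
J(\pi')-J(\pi)
&=\sum_{t\ge0}\gamma^t\big(\E_{\pi'}[b(s_t)]-\E_\pi[\delta_t]\big)\\
&\ge\sum_{t\ge0}\gamma^t\,\E_\pi[b(s_t)-\delta_t]
-\frac{2\gamma\epsilon}{1-\gamma}\sum_{k\ge0}\gamma^k\,\E_\pi[D(s_k)].
\end{aligned}
\end{equation}
All the series converge absolutely, and the last line is the right side of (\ref{bound}) by the definition of $d^\pi$. If $\pi'=\pi$, then $L_{\pi,f}(\pi')=0$ and $D=0$.
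\end{proof}

The inequality between the two ends of (\ref{step}) is known in its total variation form; see, for example, \citet[Lemma B.4]{Doering2026}. The saving is in how it is reached. Lemma~\ref{product} holds on each path separately, so no error has to be propagated through the dynamics.

\begin{remark}
Applying the theorem to $-R$ and $-f$ gives the matching upper bound of \citet{Achiam2017}. Also, the constant in (\ref{bound}) cannot be lowered. Let the initial state pay $0$ and have two actions, leading to absorbing states that pay $+1$ and $-1$ per step. Let $\pi'$ differ from $\pi$ only by moving probability $\alpha$ from the first action to the second at the initial state, and take $f=0$. Then $\epsilon=1$, $L_{\pi,f}(\pi')=0$ and $\E_{s\sim d^\pi}[D(s)]=(1-\gamma)\alpha$, so both sides of (\ref{bound}) equal $-2\gamma\alpha/(1-\gamma)$.
\end{remark}

The version most often quoted takes $f$ to be the value function $V^\pi$. Then $\E_{s'\sim P}[\delta(s,a,s')]$ is the advantage $A^\pi(s,a)$, whose mean over $a\sim\pi$ is zero, and the theorem reads as follows.

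\begin{corollary}[{\citealp[Corollary 1]{Achiam2016}}]
With $\epsilon=\max_s|\E_{a\sim\pi'}[A^\pi(s,a)]|$,
\[
J(\pi')-J(\pi)\ge\frac1{1-\gamma}\,
\E_{s\sim d^\pi,\,a\sim\pi'}\left[A^\pi(s,a)-\frac{2\gamma\epsilon}{1-\gamma}D(s)\right].
\]
\end{corollary}

\section{Implications for Conservative Policy Iteration}

The same argument also gives the bound of \citet{Kakade2002}, including its sharper denominator. To see this, keep the running product from Lemma~\ref{product},
\[
M_t=\prod_{k<t}\min(1,\rho_k).
\]
This is the truncated importance weight of \citet{Munos2016}. It can also be read as the probability, given the path of $\pi$, that the coupled policies of \citet{Schulman2015} have not yet disagreed.

\begin{corollary}\label{cpi}
If $D(s)\le\alpha\le1$ for every $s$, then for every $f:S\to\mathbb R$,
\[
J(\pi')-J(\pi)\ge\frac1{1-\gamma}\left(L_{\pi,f}(\pi')-\frac{2\gamma\epsilon\alpha}{1-\gamma(1-\alpha)}\right).
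\]
\end{corollary}

\begin{proof}
By (\ref{shortfall}), each factor of $M_t$ has conditional mean at least $1-\alpha$ given the past, so $\E_\pi[M_t]\ge(1-\alpha)^t$. Since $M_t\le\min(1,\rho_0\cdots\rho_{t-1})$, the first line of (\ref{step}) gives
\[
\E_{\pi'}[g(s_t)]\ge\E_\pi[M_t\,g(s_t)]\ge\E_\pi[g(s_t)]-2\epsilon\big(1-(1-\alpha)^t\big).
\]
Replace $g$ by $b$ at the two ends as before, insert the result in the first line of (\ref{sum}), and use
\[
\sum_{t\ge0}\gamma^t\big(1-(1-\alpha)^t\big)=\frac{\gamma\alpha}{(1-\gamma)(1-\gamma(1-\alpha))}.
\qedhere
\]
\end{proof}

For a mixture $\pi'=(1-\alpha)\pi+\alpha\tilde\pi$ and $f=V^\pi$, we have $D\le\alpha$ and $b(s)=\alpha\,\E_{a\sim\tilde\pi}[A^\pi(s,a)]$. Corollary~\ref{cpi} is then the guarantee for conservative policy iteration.

\section{Discussion}

We obtained the average-divergence policy improvement bound by taking expectations in a scalar inequality and summing over time. Of the original proof, we kept the shaping identity, in the form of a telescoping sum. The matrix inverses, their perturbation identity, the two norm estimates and the H\"older step are together replaced by (\ref{step}). Unlike the other two routes, the argument needs no recursion for state distributions, no intermediate policies or coupled process, and no identity or estimate for value functions.

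Each factor of the penalty has a visible source. The divergence is the expected shortfall of one importance ratio, $2\epsilon$ is the width of an interval containing $b$, and $\gamma/(1-\gamma)$ is the discounted weight of all later steps.

\end{document}
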